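# A Quantitative Regularity Theory for Randomly Shifted Convex Programs and Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an error bound for monotone inclusions whose right-hand side is perturbed by Gaussian noise of standard deviation $\sigma$. Let $Z$ be a compact convex set of Gaussian width $\omega(Z)$. With probability at least $1-\delta$, if the perturbed inclusion has a solution in $Z$, then the distance from any point of $Z$ to that solution is at most $10^4\,\omega(Z)/(\sigma\delta)$ times the residual of the point. Nothing but monotonicity is assumed of the operator. The constant is optimal in every dimension, up to an absolute factor.

We apply this to twice continuously differentiable convex programs in which only the linear cost term and the right-hand sides are shifted. With high probability, a Karush–Kuhn–Tucker (KKT) point of norm at most $R$ satisfies linear independence, strict complementarity and second-order sufficiency. The constants are polynomial in the dimension, $R$, $1/\sigma$, $1/\delta$ and a bound on the constraint gradients.

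Two algorithms for the shifted problem are analyzed under the same bound on the solution. When second derivatives are Lipschitz continuous, a sequential quadratic programming (SQP) algorithm reaches quadratic convergence after polynomially many steps. A matrix-free method converges linearly at a polynomial rate on a class that includes semidefinite programs.

**Key Words:** Constrained Optimization, Error Bounds, Monotone Operators, Smoothed Analysis, Sequential Quadratic Programming, Active Sets.

**AMS subject classifications.** 65K05, 90C25, 90C31, 47H05.

## 1. Introduction

The subject of this work is the conditioning of the problem

$$
(\mathrm P)\equiv\begin{cases}\text{minimize} & f(x)-a^Tx\\ \text{subject to} & C_i(x)=b_i,\quad i\in\mathcal E,\\ & C_i(x)\le b_i,\quad i\in\mathcal I.\end{cases}
$$

The functions $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are fixed, and the shifts $a$ and $b$ are random.

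The trust-region theory of Dennis, El-Alem and Maciel [9] treats equality constraints under a list of standard assumptions. These include a bound on $(\nabla C^T\nabla C)^{-1}$. Their example algorithm also needs a square submatrix $B$ of the Jacobian with a bounded inverse. They leave for later work the local analysis, and the choice of $B$ when inequalities make the active set change. Both depend on constants that can be arbitrarily bad even for linear constraints with coefficients of moderate size.

Our aim is to show that, for convex problems, a small random shift makes these constants polynomial. The theory has the following features.

1. Only $a$ and $b$ are random. The Jacobians and Hessians keep their sparsity and structure.
2. The main result, Theorem 5.1, holds for any monotone operator restricted to a compact convex set. It uses no smoothness, polyhedrality, strong convexity or constraint qualification.
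3. The error bound holds on the whole set, and its constant is optimal up to an absolute factor.
4. The conclusions concern the shifted problem. For (P) they require convexity, except in Section 5.4, and involve a bound on the primal-dual solution. Remark 5.4 shows how such a bound can be obtained.

We write $z=(x,\lambda)$, $p=n+m$ and $v=(a,-b)$. The columns of $\nabla C$ are the constraint gradients. Norms without subscripts are Euclidean. The density of $N(0,r^2I)$ is $\gamma_r$, and $\gamma=\gamma_1$ also denotes the standard Gaussian measure.

Section 2 introduces the error bound condition, and Section 3 reviews earlier work. Section 4 contains the lemmas behind the main results, which are proved in Section 5. Section 6 treats two example algorithms. Section 7 discusses what remains open.

## 2. The error bound condition

A set $\Gamma\subset\mathbb R^p\times\mathbb R^p$ is *monotone* if $(z-z')^T(u-u')\ge0$ for all $(z,u),(z',u')\in\Gamma$. We identify a set-valued operator $T$ with its graph. The following classical facts are proved in [6, Chapters 20 and 21].

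- If $Z$ is closed and convex, every nonempty monotone subset of $Z\times\mathbb R^p$ is contained in a maximal monotone set that also lies in $Z\times\mathbb R^p$.
- If $\Gamma$ is maximal monotone and $t>0$, then every $y\in\mathbb R^p$ equals $u+tz$ for some $(z,u)\in\Gamma$. This is Minty's theorem.
- If $\Gamma$ is maximal monotone, each set $\{z:(z,u)\in\Gamma\}$ is convex. These sets are all nonempty if the domain of $\Gamma$ is bounded.

For problem (P), let $\mathcal K=\{(x,\lambda):\lambda_i\ge0,\ i\in\mathcal I\}$, let $\mathcal N_{\mathcal K}$ be its normal cone, and put

$$
\Phi(z)=\big(\nabla f(x)+\nabla C(x)\lambda,\ -C(x)\big),\qquad T=\Phi+\mathcal N_{\mathcal K}.\tag{2.1}
$$

The KKT conditions read $v\in T(z)$. If (P) is a differentiable convex program, then $T$ is maximal monotone.

**Definition 2.1.** A set $\Gamma\subset Z\times\mathbb R^p$ satisfies the *error bound condition at $v$ with constant $K$* if there is $\bar z\in Z$ such that

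$$
\|z-\bar z\|\le K\|u-v\|\qquad\text{for all }(z,u)\in\Gamma.\tag{2.2}
$$

Taking $u=v$ shows that any $z$ with $(z,v)\in\Gamma$ equals $\bar z$. Thus (2.2) bounds the error by the residual whenever a solution exists in $Z$.

We measure a nonempty compact convex set $Z$ by its *Gaussian width*

$$
\omega(Z)=\int\max_{z\in Z}z^Ty\ \gamma(y)\,dy,
$$

which is invariant under translation. It is at most $R\sqrt p$ for a ball of radius $R$, and at most $\sqrt{2\ln p}$ for the unit simplex. Restricting the maximum to two points gives

$$
\operatorname{diam}Z\le\sqrt{2\pi}\,\omega(Z).\tag{2.3}
$$

## 3. Existing results for perturbed problems

### 3.1. Generic regularity

Mignot [15] proved that a maximal monotone operator on $\mathbb R^p$ is differentiable at almost every interior point of its domain. Applied to $T^{-1}$, this gives a local error bound for almost every $v$ for which a solution exists. Alberti and Ambrosio [1] study the fine structure of monotone maps through Minty's parametrization, which we also use.

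Spingarn and Rockafellar [20] proved that, for sufficiently smooth data and almost all shifts, local minimizers satisfy linear independence, strict complementarity and second-order sufficiency. Generic nondegeneracy of semidefinite programs was established by Alizadeh, Haeberly and Overton [2]. These genericity theorems do not estimate the constants, so they give no iteration counts.

### 3.2. Probabilistic estimates

Dunagan, Spielman and Teng [10] estimate a condition number of linear programs under Gaussian perturbation of all the data. Anagnostides and Sandholm [4] obtain a polynomial error bound, and hence polynomial linear rates for first-order methods, for matrix games in which every payoff entry is perturbed. Xiong [23] obtains polynomial bounds for a restarted primal-dual method on random linear programs. These are the closest results we know. They concern polyhedral problems, and the randomness of the matrix is central to them.

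Bach, Black, Huiberts and Kafer [5] keep the matrix fixed and shift the bounds of a linear program. They bound the number of simplex pivots in exact arithmetic. A random cost also isolates the optimum of a combinatorial problem [16]. Theorem 5.1 can be read as an isolation lemma for monotone operators. The operator (2.1) is generally not a subdifferential, so the usual comparison of objective values does not apply.

## 4. The regularity theory

We first outline the argument. Minty's theorem turns a monotone set into a nonexpansive map $G$ that is close to the identity. Lemma 4.1 shows that $G$ loses little volume on average. If the error bound fails, then $G$ brings some two points much closer together. Lemma 4.3 shows that this forces a fixed loss of volume under a Gaussian near those points, independently of the dimension. By Lemma 4.2, few points have such a loss at any scale.

The principle that a Lipschitz map with a large image is bi-Lipschitz on a large set appears in Jones [12]. The Gaussian maximal function was used for dimension-free Lipschitz approximation by Ambrosio, Bruè and Trevisan [3].

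Throughout this section, $Z$ is compact and convex, $0\in Z$, and $\Gamma\subset Z\times\mathbb R^p$ is maximal monotone. We write $\omega=\omega(Z)$ and fix $t>0$ with $t\omega<10^{-3}$. Put

$$
h(y)=\max_{z\in Z}z^Ty\ge0,\qquad \beta(y)=h(y)+h(-y).
$$

### 4.1. Properties of the Minty map

If $y=u+tz$ and $y'=u'+tz'$ with $(z,u),(z',u')\in\Gamma$, monotonicity gives

$$
\|y-y'\|^2\ge\|u-u'\|^2+t^2\|z-z'\|^2,\qquad (u-u')^T(y-y')\ge0.\tag{4.1}
$$

Hence $G(y)=u$ and $\zeta(y)=z$ define Lipschitz maps on $\mathbb R^p$, with $G(y)=y-t\zeta(y)$ and $\zeta(y)\in Z$. The map $G$ is nonexpansive and monotone. Let $J=\det G'$ where the derivative exists, and $J=0$ on the remaining null set.

**Lemma 4.1.** *We have $0\le J\le1$ and*

$$
\int(1-J)\,\gamma\le t\omega.\tag{4.2}
$$

*For every closed set $Y\subset\mathbb R^p$ and every continuous $\varphi\ge0$,*

$$
\int_Y\varphi(G(y))J(y)\,dy=\int_{G(Y)}\varphi(u)\,du,\tag{4.3}
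$$

*and*

$$
\gamma(G(Y))\ge\gamma(Y)-3t\omega.\tag{4.4}
$$

*Proof.* Where it exists, $G'$ has norm at most one and a positive semidefinite symmetric part. Its eigenvalues $\theta_j$ therefore have modulus at most one and real parts in $[0,1]$. Nonreal eigenvalues occur in conjugate pairs, so $0\le J\le1$ and

$$
J\ge\prod_j\operatorname{Re}\theta_j\ge1-\sum_j(1-\operatorname{Re}\theta_j)=1-t\operatorname{div}\zeta.
$$

Since $\zeta$ is bounded and Lipschitz, integration by parts gives

$$
\int(\operatorname{div}\zeta)\,\gamma=\int y^T\zeta(y)\,\gamma(y)\,dy\le\omega.
$$

This proves (4.2).

The area formula [11] states that the left side of (4.3) equals

$$
\int\varphi(u)\,\#\big(Y\cap G^{-1}(u)\big)\,du.
$$

Apply it with $\varphi=1$ on balls of integer radius. For almost every $u$, the fiber $G^{-1}(u)$ meets each such ball in a finite set. This fiber is $u+t\{z:(z,u)\in\Gamma\}$, which is convex. It therefore has at most one point for almost every $u$, and (4.3) follows. The set $G(Y)$ is Borel, being a countable union of compact sets.

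By (2.3), $\|\zeta\|^2\le2\pi\omega^2$. Thus

$$
\gamma(G(y))=\gamma(y)\exp\!\big(t\,y^T\zeta(y)-\tfrac12t^2\|\zeta(y)\|^2\big)\ge\gamma(y)\exp\!\big(-t\,h(-y)-\pi t^2\omega^2\big).
$$

For $s\ge0$ we have $Je^{-s}\ge1-(1-J)-s$. Using (4.3) with $\varphi=\gamma$, and then (4.2), we obtain

$$
\gamma(G(Y))\ge\gamma(Y)-2t\omega-\pi t^2\omega^2,
$$

which implies (4.4). □

### 4.2. A maximal inequality

For a measurable $g:\mathbb R^p\to[0,1]$ and $0<\rho<1$, define

$$
U_\rho g(y)=\int g(\xi)\,\gamma_{\sqrt{1-\rho^2}}(\xi-\rho y)\,d\xi,\qquad g^*=\sup_{0<\rho<1}U_\rho g.
$$

The function $U_\rho g(y)$ is continuous in $(\rho,y)$, so $g^*$ is lower semicontinuous. The next lemma is a case of a theorem of Rota [18]. We include the proof to fix the constant.

**Lemma 4.2.** *For $s>0$, $\ \gamma\{g^*>s\}\le(5/s)^{5/4}\int g\,\gamma$.*

*Proof.* Let $X_\rho$, $0\le\rho\le1$, be standard Brownian motion, and consider the martingale $M_\rho=\mathbb E[g(X_1)\mid X_\rho]$. Given $X_1=y$, the law of $X_\rho$ is $N(\rho y,\rho(1-\rho)I)$. Adding an independent $N(0,(1-\rho)I)$ vector produces the law $N(\rho y,(1-\rho^2)I)$. Hence

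$$
\mathbb E[M_\rho\mid X_1]=U_\rho g(X_1).
$$

Taking suprema over rational $\rho$ gives $g^*(X_1)\le\mathbb E[\sup_\rho M_\rho\mid X_1]$. Jensen's inequality and Doob's inequality with exponent $5/4$ now yield

$$
\int(g^*)^{5/4}\gamma\le5^{5/4}\int g^{5/4}\gamma\le5^{5/4}\int g\,\gamma.
$$

Markov's inequality completes the proof. □

### 4.3. The loss of volume caused by two points

The following lemma is the central step. It converts information about one pair of points into an integral estimate that does not depend on $p$.

**Lemma 4.3.** *Suppose that $y_1\ne y_2$, that $t\beta(y_1)\le1/20$, and that*

$$
\|G(y_1)-G(y_2)\|\le\tfrac1{10}\|y_1-y_2\|.
$$

*Then $(1-J)^*(y_1)>1/45$.*

*Proof.* Let $r=\|y_1-y_2\|$. Since $y=G(y)+t\zeta(y)$, we have $r\le r/10+t\operatorname{diam}Z$. By (2.3), $r<1$. Put $\rho=\sqrt{1-r^2}$ and $w=(1-\rho)y_1$. For $j=1,2$ define the densities

$$
\varphi_j(\xi)=\gamma_r(\xi-y_j+w),\qquad \psi_j(u)=\gamma_r(u-G(y_j)+w).
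$$

Then $\varphi_1$ is the kernel of $U_\rho$ at $y_1$.

Because $G$ is nonexpansive and $1-\rho\le r^2$,

$$
\begin{aligned}
\|G(\xi)-G(y_j)+w\|^2-\|\xi-y_j+w\|^2&\le2t(1-\rho)\,y_1^T\big(\zeta(y_j)-\zeta(\xi)\big)\\
&\le2tr^2\beta(y_1).
\end{aligned}
$$

Therefore $\varphi_j(\xi)\le e^{1/20}\psi_j(G(\xi))$ for all $\xi$. By (4.3),

$$
\int\max(\varphi_1,\varphi_2)\,J\le e^{1/20}\int\max(\psi_1,\psi_2).\tag{4.5}
$$

Let $\Psi$ be the standard normal distribution function. The maximum of two translates of $\gamma_r$ with centers at distance $sr$ has integral $2\Psi(s/2)$. The centers of the $\varphi_j$ are at distance $r$, and those of the $\psi_j$ are at distance at most $r/10$. Hence (4.5) gives

$$
\int\max(\varphi_1,\varphi_2)(1-J)\ge2\Psi(\tfrac12)-2e^{1/20}\Psi(\tfrac1{20})>1.382-1.094=0.288.
$$

Moreover,

$$
\int\frac{\max(\varphi_1,\varphi_2)^2}{\varphi_1}\le1+\int\frac{\varphi_2^2}{\varphi_1}=1+e.
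$$

By the Cauchy–Schwarz inequality,

$$
0.288^2<(1+e)\int\varphi_1(1-J)^2\le(1+e)\,U_\rho(1-J)(y_1).
$$

Since $0.288^2/(1+e)>1/45$, the lemma follows. □

## 5. The main regularity results

### 5.1. The error bound theorem

**Theorem 5.1.** *Let $Z\subset\mathbb R^p$ be nonempty, compact and convex, and let $\Gamma\subset Z\times\mathbb R^p$ be monotone. Let $v\sim N(v_0,\sigma^2I)$, where $v_0$ is arbitrary and $\sigma>0$. For every $K>0$, with probability at least*

$$
1-\frac{10^4\,\omega(Z)}{\sigma K},
$$

*the set $\Gamma$ satisfies the error bound condition at $v$ with constant $K$.*

*Proof.* Replacing $u$ by $(u-v_0)/\sigma$ and $K$ by $\sigma K$, we may take $v_0=0$ and $\sigma=1$. We may assume that $\Gamma$ is nonempty and, after a translation, that $0\in Z$. Condition (2.2) passes to subsets, so we may also assume that $\Gamma$ is maximal.

Put $t=10/K$. If $t\omega\ge10^{-3}$ there is nothing to prove. Otherwise Section 4 applies. Consider the closed set

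$$
Y=\{y:\ t\beta(y)\le1/20,\ \ (1-J)^*(y)\le1/45\}.
$$

Since $\int\beta\,\gamma=2\omega$, the first condition fails on a set of measure at most $40t\omega$. By Lemma 4.2 and (4.2), the second fails on a set of measure at most $225^{5/4}t\omega\le872t\omega$. Then (4.4) gives

$$
\gamma(G(Y))\ge1-915\,t\omega\ge1-10^4\omega/K.
$$

Let $v=G(y)$ with $y\in Y$, and put $\bar z=\zeta(y)$. Take $(z,u)\in\Gamma$ and let $y'=u+tz$. If $y'=y$, then $z=\bar z$. If not, Lemma 4.3 and (4.1) give

$$
\|u-v\|>\tfrac1{10}\|y'-y\|\ge\tfrac t{10}\|z-\bar z\|.
$$

This is (2.2). □

### 5.2. Sharpness

**Proposition 5.2.** *Let $Z=[-1,1]^p$, let $\Gamma$ be the graph of $\mathcal N_Z$, and let $v\sim N(0,\sigma^2I)$. If $\sigma K\ge2p$, the error bound condition with constant $K$ fails with probability at least $\omega(Z)/(\sigma K)$.*

*Proof.* Almost surely the solution is $\bar z=\operatorname{sign}v$. Reversing $\bar z_i$ and setting $v_i$ to zero gives another pair in $\Gamma$. Hence (2.2) fails if $|v_i|<2/K$ for some $i$.

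For $0\le s\le1$, concavity gives $2\Psi(s)-1\ge0.68s$. Put $q=1.36\,p/(\sigma K)\le0.68$. The probability of failure is at least

$$
1-e^{-q}\ge0.66\,q\ge0.89\,p/(\sigma K).
$$

Finally, $\omega(Z)=p\sqrt{2/\pi}<0.8\,p$. □

The cube lies in a ball of radius $R=\sqrt p$, so the dependence on $R\sqrt p$ for balls is also sharp.

### 5.3. The standard assumptions for convex programs

We return to (P), under the following assumptions.

**A1.** The functions $f$ and $C$ are twice continuously differentiable. The function $f$ and the $C_i$ with $i\in\mathcal I$ are convex, and the $C_i$ with $i\in\mathcal E$ are affine.

**A2.** The components of $a$ and $b$ are independent normal variables with variance $\sigma^2>0$ and arbitrary means.

Fix $R>0$ and $\delta\in(0,1)$. Let $Z$ be the ball of radius $3R$ about the origin. Let $\nu\ge1$ bound every $\|\nabla C_i(x)\|$ for $\|x\|\le3R$. Define

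$$
K=\frac{3\cdot10^4R\sqrt p}{\sigma\delta},\qquad \eta=\frac{\sigma\delta}{m(1+mK\nu^2)}.\tag{5.1}
$$

The constant $K$ involves no bound on $f$, $C$ or their derivatives.

**Theorem 5.3.** *Under A1 and A2, the following holds with probability at least $1-3\delta$. Suppose that (P) has a KKT point $\bar z=(\bar x,\bar\lambda)$ with $\|\bar z\|\le R$. Let $A$ be the Jacobian of the active constraints at $\bar x$, and let $H$ be the Hessian of the Lagrangian at $\bar z$. Then:*

1. *The KKT point is unique, and $\|z-\bar z\|\le K\operatorname{dist}(v,T(z))$ for all $z\in Z\cap\mathcal K$.*
2. *For all $i\in\mathcal I$, $\ \max\{\bar\lambda_i,\ b_i-C_i(\bar x)\}>\eta$.*
3. *The matrix $M=\begin{bmatrix}H&A^T\\-A&0\end{bmatrix}$ is nonsingular, with $\|M^{-1}\|\le K$. In particular, $\|(AA^T)^{-1}\|\le K^2$, and $s^THs\ge\|s\|^2/K$ whenever $As=0$.*
4. *After a permutation of columns, $A=[B\mid N]$ with $\|B^{-1}\|\le nK$.*

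*Proof.* Apply Theorem 5.1 to the part of the graph of $T$ over $Z$. Except with probability $\delta$, this gives the inequality in part 1. The set of KKT points is convex and meets $Z$ only in the interior point $\bar z$. Hence it equals $\{\bar z\}$.

For part 2, fix $i\in\mathcal I$. Let $T^i$ and $v^i$ be the operator and shift of the problem with constraint $i$ deleted. By Theorem 5.1, except with probability $\delta/m$, the graph of $T^i$ over the ball of radius $3R$ satisfies the error bound condition at $v^i$ with constant $mK$. Fix such a $v^i$, and let $(x^i,\lambda^i)$ be the point given by Definition 2.1. This point does not depend on $b_i$.

Suppose that part 2 fails for $i$ at a KKT point of norm at most $R$. Deleting $\bar\lambda_i$ gives a point whose residual for $T^i$ is at most $\bar\lambda_i\|\nabla C_i(\bar x)\|\le\eta\nu$. Therefore $\|\bar x-x^i\|\le mK\eta\nu$, and

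$$
|b_i-C_i(x^i)|\le\eta(1+mK\nu^2)=\sigma\delta/m.
$$

Given $v^i$, this has probability at most $2\delta/(m\sqrt{2\pi})<\delta/m$. The failure event is closed in $v$, so Fubini's theorem applies. Summing over $i$, part 2 fails with probability at most $2\delta$.

Now assume parts 1 and 2. Let $d=(s,d_\lambda)$, where $d_\lambda$ is supported on the active constraints. For small $\tau>0$, the point $z=\bar z+\tau d$ lies in $Z\cap\mathcal K$, and the inactive constraints remain strictly satisfied. Hence $T(z)$ contains the vector that agrees with $v$ in the inactive components and with $\Phi(z)$ in the others. Divide the inequality in part 1 by $\tau$ and let $\tau\to0$. This gives $\|d\|\le K\|Md\|$.

Taking $s=0$ gives $\|A^Td_\lambda\|\ge\|d_\lambda\|/K$. Next let $As=0$, and let $\Pi$ be the orthogonal projector onto the null space of $A$. Choose $d_\lambda$ with $Hs+A^Td_\lambda=\Pi Hs$. Then $\|\Pi Hs\|\ge\|s\|/K$. Since $\Pi H$ is symmetric and positive semidefinite on that null space, part 3 follows.

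Finally, let $A$ have $k$ rows, and choose a $k\times k$ submatrix $B$ with the largest $|\det B|$. By Cramer's rule, the entries of $B^{-1}N$ have modulus at most one. From $B^{-1}=[I\mid B^{-1}N]A^+$ we obtain

$$
\|B^{-1}\|\le K\sqrt{1+k(n-k)}\le nK.\qquad\square
$$

**Remark 5.4.** A bound $R$ is available without any constraint qualification on the original inequalities. Let $\mathcal E=\emptyset$, and suppose that $C(x_0)\le0$ for some $x_0$. Suppose also that $\|x\|\le R_0$ and $|f(x)|\le F$ whenever $\max_iC_i(x)\le1$.

Given $\theta\in(0,1/3]$, give $a$ mean zero, give each $b_i$ mean $2\theta$, and take $\sigma=\theta/\sqrt{2\ln(2p/\delta)}$. With probability at least $1-\delta$, all components lie within $\theta$ of their means. The feasible set is then compact and $x_0$ is strictly feasible, so a KKT point exists. Since $\bar x$ minimizes the Lagrangian,

$$
\theta\|\bar\lambda\|_1\le f(x_0)-f(\bar x)-a^T(x_0-\bar x)\le2F+2\theta R_0\sqrt n.
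$$

Thus $R=R_0+2R_0\sqrt n+2F/\theta$ suffices.

### 5.4. Nonconvex problems

One conclusion survives without convexity, at global minimizers. This special case is close to the classical isolation arguments.

**Corollary 5.5.** *Let $f$ be continuous on a nonempty compact set $X$, let $a\sim N(a_0,\sigma^2I)$, and let $K>0$. With probability at least $1-10^4\omega(\operatorname{conv}X)/(\sigma K)$, the function $f_a(x)=f(x)-a^Tx$ has a minimizer $\bar x$ on $X$ such that*

$$
f_a(x)\ge f_a(\bar x)+\frac{\|x-\bar x\|^2}{2K}\qquad\text{for all }x\in X.
$$

*Proof.* Minimizers of $f_u$ on $X$ are subgradients at $u$ of the convex function $\varphi(u)=-\min_Xf_u$. They therefore define a monotone set, and we apply Theorem 5.1 to it. Integrating (2.2) along a segment gives

$$
\varphi(a+s)\le\varphi(a)+\bar x^Ts+\tfrac K2\|s\|^2.
$$

The left side is at least $s^Tx-f_a(x)$. Take $s=(x-\bar x)/K$. □

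Suppose that $X$ is the feasible set of the equality constrained problem of [9], under the smoothness and rank assumptions made there. The second-order necessary conditions for $f_a-\|\cdot-\bar x\|^2/(2K)$ then show that the Hessian of the Lagrangian is at least $1/K$ on the tangent space.

## 6. Two example algorithms

The passage from an error bound to a convergence rate follows known lines. See Rockafellar [17] for proximal methods and Bonnans [7] for Newton methods. Theorem 5.1 removes the unknown condition number from the resulting estimates.

### 6.1. An SQP algorithm

We keep the notation of Section 5.3 and add one assumption.

**A3.** The derivative $\Phi'$ is Lipschitz continuous on $Z$, with constant $L>0$.

Given $z\in\mathcal K$ and $\mu\ge0$, the subproblem is to find $z_+$ such that

$$
v\in\Phi(z)+(\Phi'(z)+\mu I)(z_+-z)+\mathcal N_{\mathcal K}(z_+).\tag{6.1}
$$

For $\mu=0$, this is the KKT system of the usual inequality constrained SQP subproblem. For $\mu>0$, it is the stabilized subproblem of Wright [22], with $\mu I$ added to the Hessian.

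Put $\chi=KLR$. Let $k_0$ be the least nonnegative integer with $(1+1/(50\chi^2))^{k_0/2}\ge4\chi$. Then $k_0=O(1+\chi^2\log(2+\chi))$.

**Algorithm 6.1.**

**step 0.** Set $z_0=0$ and $k=0$.

**step 1.** If $v\in T(z_k)$, stop.

**step 2.** Set $\mu=4LR$ if $k<k_0$, and $\mu=0$ otherwise.

**step 3.** Let $z_{k+1}$ be any solution of (6.1) with $z=z_k$. Increase $k$ by one and go to step 1.

**Theorem 6.2.** *Under A1–A3, the following holds with probability at least $1-3\delta$. If (P) has a KKT point $\bar z$ with $\|\bar z\|\le R$, then every subproblem of Algorithm 6.1 is solvable. Until the algorithm stops,*

$$
\|z_{k_0+j}-\bar z\|\le\frac{2^{-2^j}}{2KL},\qquad j=0,1,\dots.
$$

*Once $k\ge k_0$ and $\|z_k-\bar z\|<\min\{\eta/\nu,\ 1/(2nKL)\}$, every subproblem has the active set of $\bar x$. From then on, one fixed choice of columns gives $\|B(x_k)^{-1}\|\le2nK$.*

*Proof.* We work on the event of Theorem 5.3. Let $z\in\mathcal K$, and suppose that $d=\|z-\bar z\|\in(0,R]$.

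In (6.1), replace $\mathcal K$ by its intersection with a ball about $\bar z$ of radius $r\in(0,2R]$. The resulting variational inequality is posed on a compact convex set, so it has a solution $\hat z\in Z$. Put

$$
s=\hat z-z,\qquad \Delta=\hat z-\bar z,\qquad q=\Phi(\hat z)-\Phi(z)-\Phi'(z)s.
$$

Then $\|q\|\le L\|s\|^2/2$. The normal cone of the intersection is the sum of the two normal cones, because $\bar z\in\mathcal K$ is interior to the ball. Hence there is $\tau\ge0$, with $\tau=0$ if $\|\Delta\|<r$, such that

$$
v+q-\mu s-\tau\Delta\in T(\hat z),\qquad (q-\mu s-\tau\Delta)^T\Delta\ge0.\tag{6.2}
$$

The inequality follows from monotonicity of $T$. We distinguish two cases.

*i) $\mu=4LR$.* Take $r=2R$. By (6.2), $\mu s^T\Delta\le LR\|s\|^2$. Therefore

$$
d^2=\|\Delta-s\|^2\ge\|\Delta\|^2+\tfrac12\|s\|^2.
$$

Thus $\tau=0$, and $\hat z$ solves (6.1). It is the only solution, because (6.1) is strongly monotone. Also $\|s\|\le2R$, so $\|q-\mu s\|\le5LR\|s\|$. The error bound gives $\|\Delta\|\le5\chi\|s\|$, and hence

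$$
\Big(1+\frac1{50\chi^2}\Big)\|\Delta\|^2\le d^2.
$$

By induction, $\|z_{k_0}-\bar z\|\le\min\{R,\ 1/(4KL)\}$.

*ii) $\mu=0$ and $d\le1/(4KL)$.* Take $r=d$. The inequality in (6.2) implies $\|q-\tau\Delta\|\le\|q\|\le2Ld^2$. The error bound gives

$$
\|\Delta\|\le2KLd^2\le d/2.\tag{6.3}
$$

Thus $\hat z$ solves (6.1). The same argument shows that every solution of (6.1) in this ball satisfies (6.3). The solution set of the monotone problem (6.1) is convex, so it has no points outside the ball. Iterating (6.3) proves the stated rate.

Finally, suppose that $\mu=0$ and $d<\eta/\nu$. An inequality active at $\bar x$ has $\bar\lambda_i>\eta$, so its multiplier in the subproblem is positive. For an inactive inequality, convexity gives

$$
C_i(x)+\nabla C_i(x)^T(x_+-x)\le C_i(x_+)\le C_i(\bar x)+\nu d<b_i.
$$

This identifies the active set. The bound on $B(x)^{-1}$ follows from $\|B(x)-B(\bar x)\|\le Ld\le1/(2nK)$. □

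### 6.2. A matrix-free algorithm

Now let $T$ be any maximal monotone operator on $\mathbb R^p$. Let $P$ be symmetric with $\alpha I\preceq P\preceq3\alpha I$, where $\alpha>0$, and write $\|z\|_P^2=z^TPz$. Define $S(z)$ by

$$
v+P(z-S(z))\in T(S(z)).\tag{6.4}
$$

The map $S$ is firmly nonexpansive in $\|\cdot\|_P$, and its fixed points are the solutions of $v\in T(z)$. We use Halpern's iteration with restarts, which Lu and Yang [14] applied to linear programming.

**Algorithm 6.3.** A cycle starts at a point $z_0$ and computes

$$
z_{k+1}=\frac{z_0+(k+1)S(z_k)}{k+2}.
$$

It ends at the first $k\ge1$ with $\|z_k-S(z_k)\|_P\le\frac12\|z_0-S(z_0)\|_P$. The next cycle starts at $z_k$. The first cycle starts at the origin.

**Theorem 6.4.** *Let $v\sim N(v_0,\sigma^2I)$ and $\delta\in(0,1)$. Consider either of the following cases:*

*(a) $Z$ is the ball of radius $3R$ about the origin;*

*(b) $Z$ is a compact convex set containing the domain of $T$.*

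*Put $\kappa=1+3\cdot10^4\alpha\,\omega(Z)/(\sigma\delta)$. The following holds with probability at least $1-\delta$. If $v\in T(\bar z)$, with $\|\bar z\|\le R$ in case (a), then for every $\varepsilon\in(0,1)$ Algorithm 6.3 finds a point within $\varepsilon\|\bar z\|$ of $\bar z$ after at most*

$$
1+4\kappa\,\lceil\log_2(2\kappa/\varepsilon)\rceil
$$

*evaluations of $S$.*

*Proof.* By induction, all iterates and their images under $S$ lie within $P$-distance $\|\bar z\|_P$ of $\bar z$. In case (a) they therefore have norm at most $(1+\sqrt3)R$. So in both cases $S(z)\in Z$ for every iterate $z$.

Apply Theorem 5.1 with $K=10^4\omega(Z)/(\sigma\delta)$. If $Z$ is a single point, the error bound with $K=0$ is trivial. By (6.4),

$$
\|S(z)-\bar z\|_P\le\sqrt{3\alpha}\,K\|P(z-S(z))\|\le3\alpha K\|z-S(z)\|_P.
$$

Hence

$$
\|z-\bar z\|_P\le\kappa\|z-S(z)\|_P.\tag{6.5}
$$

Lieder [13] proved that Halpern's iteration for a nonexpansive map on a Hilbert space with a fixed point $\bar z$ satisfies $\|z_k-S(z_k)\|\le2\|z_0-\bar z\|/(k+1)$. Applying this in the $P$-norm and using (6.5), we see that a cycle has at most $4\kappa$ steps.

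By firm nonexpansiveness, the initial residual is at most $\|\bar z\|_P$. After $j$ cycles, (6.5) therefore gives $\|z-\bar z\|\le\sqrt3\,\kappa2^{-j}\|\bar z\|$. □

The algorithm uses none of $R$, $\sigma$ and $\delta$. Its main application is to the problem

$$
\min_x\max_\lambda\ g_1(x)-a^Tx+\lambda^T(Ax-b)-g_2(\lambda),
$$

where $g_1$ and $g_2$ are closed proper convex functions and $A$ is now an arbitrary matrix. Take $\alpha\ge\|A\|$ and

$$
T(x,\lambda)=\big(\partial g_1(x)+A^T\lambda,\ \partial g_2(\lambda)-Ax\big),\qquad P=\begin{bmatrix}2\alpha I&-A^T\\-A&2\alpha I\end{bmatrix}.
$$

Then (6.4) is the step of Chambolle and Pock [8]. It requires one product with each of $A$ and $A^T$, and one proximal step for each $g_i$. Two special cases follow.

- **Conic programs.** Let $g_1$ be the indicator of a closed convex cone and let $g_2=0$. If the shifted problem has a primal-dual solution of norm at most $R$, then $\kappa=O\big(1+\|A\|R\sqrt p/(\sigma\delta)\big)$. This includes semidefinite programs, for which only Hölder error bounds hold in the worst case [21].
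- **Matrix games.** Let $g_1$ and $g_2$ be indicators of unit simplices. Case (b) gives $\kappa=O\big(1+\|A\|\sqrt{\log p}/(\sigma\delta)\big)$. Only $n+m$ numbers are perturbed, compared with all $nm$ entries in [4].

## 7. Discussion and concluding remarks

For a smooth convex program with a bounded primal-dual solution, a Gaussian shift of the cost and right-hand sides makes the usual regularity conditions hold with polynomial constants, with high probability. With Lipschitz second derivatives, the region of quadratic convergence has inverse polynomial radius. So does the region in which the active set and the submatrix $B$ can be kept fixed. All of this follows from Theorem 5.1, which depends on the problem only through monotonicity and a Gaussian width.

As in any smoothed analysis [19], the results show that badly conditioned problems are rare near every given problem. They do not speed up the solution of a prescribed degenerate problem below the noise level. The factor $10^4$ has not been optimized. Sharpness is claimed for Theorem 5.1, and not for the iteration counts.

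The main open question concerns nonconvex constraints. Corollary 5.5 controls the reduced Hessian at a global minimizer, but gives no bound on the active Jacobian and says nothing about other local minimizers. Our proof does not extend directly, because the KKT operator is then not monotone.

## References

[1] G. ALBERTI and L. AMBROSIO. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 230:259–316, 1999.

[2] F. ALIZADEH, J.-P. HAEBERLY, and M. L. OVERTON. Complementarity and nondegeneracy in semidefinite programming. *Math. Prog.*, 77:111–128, 1997.

[3] L. AMBROSIO, E. BRUÈ, and D. TREVISAN. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Adv. Math.*, 339:426–452, 2018.

[4] I. ANAGNOSTIDES and T. SANDHOLM. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. In *NeurIPS*, 2024.

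[5] E. BACH, A. E. BLACK, S. HUIBERTS, and S. KAFER. Beyond smoothed analysis: analyzing the simplex method by the book. arXiv:2510.21613, 2025.

[6] H. H. BAUSCHKE and P. L. COMBETTES. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[7] J. F. BONNANS. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[8] A. CHAMBOLLE and T. POCK. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40:120–145, 2011.

[9] J. E. DENNIS Jr., M. EL-ALEM, and M. C. MACIEL. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. Report CRPC-TR92247, Rice University, 1992, revised 1993.

[10] J. DUNAGAN, D. A. SPIELMAN, and S.-H. TENG. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

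[11] L. C. EVANS and R. F. GARIEPY. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[12] P. W. JONES. Lipschitz and bi-Lipschitz functions. *Rev. Mat. Iberoamericana*, 4:115–121, 1988.

[13] F. LIEDER. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 15:405–418, 2021.

[14] H. LU and J. YANG. Restarted Halpern PDHG for linear programming. arXiv:2407.16144, 2024.

[15] F. MIGNOT. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[16] K. MULMULEY, U. V. VAZIRANI, and V. V. VAZIRANI. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[17] R. T. ROCKAFELLAR. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14:877–898, 1976.

[18] G.-C. ROTA. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.*, 68:95–102, 1962.

[19] D. A. SPIELMAN and S.-H. TENG. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.

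[20] J. E. SPINGARN and R. T. ROCKAFELLAR. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4:425–430, 1979.

[21] J. F. STURM. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[22] S. J. WRIGHT. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.*, 11:253–275, 1998.

[23] Z. XIONG. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.
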